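# Nearly Minimax Estimation of Every Continuous Integral Functional of Sobolev Densities Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral functionals $\int\varphi(p_1,\dots,p_J)$ of probability densities include entropies, divergences and Bayes errors. We determine their minimax rate for every continuous $\varphi$. The densities are defined on the torus, are bounded above and away from zero, and lie in an isotropic, anisotropic or mixed Sobolev ball of sufficiently large radius and effective smoothness $\beta$. After an affine part of $\varphi$ is removed, the minimax root mean squared error is the modulus of continuity of $\varphi$ at $n^{-1/2}$ plus its modulus of smoothness of order $2+4\beta$ at $n^{-\beta/(2\beta+1)}$. For $\beta\ge1/4$ this holds up to logarithmic factors, uniformly in $\varphi$. For $\beta<1/4$ it holds up to a factor $n^{o(1)}$ for each non-polynomial $\varphi$, and we find the rate for polynomials separately. Outside that polynomial case, one Fourier series estimator attains these rates, to the same precision, over all the balls at once. It has no smoothing parameter to select. For one or two densities it runs in near-linear time after a data-independent preprocessing of $\varphi$.

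## 1 Introduction

Many quantities used to describe and compare distributions have the form

$$F_\varphi(p)=\int\varphi\big(p_1(x),\dots,p_J(x)\big)\,dx .$$

Examples are $L^2$ inner products, Shannon entropy, all $f$-divergences, and the error of the Bayes classifier. Their minimax theory has developed case by case. Quadratic integrands, smooth integrands and the absolute value each have their own estimator and their own optimal bandwidth.

Singh, Du and Póczos [1] estimated quadratic Sobolev quantities by truncating empirical Fourier series. They expressed the hope that a frequency-domain analysis would also give fast estimators of information theoretic quantities. They closed by asking whether estimated smoothness could tune estimators of density functionals, for which cross-validation is unavailable. To answer either question, one must know how accurately a given $F_\varphi$ can be estimated, and how much smoothing this takes.

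The **main goal of this paper** is to settle this for all continuous $\varphi$ at once. We assume that the densities are bounded above and away from zero, and lie in a sufficiently large Sobolev ball of effective smoothness $\beta$. In dimension $D$, the isotropic ball of order $s'$ has $\beta=s'/D$, and the ball with product weights as in [1] has $\beta=s'$. Our contributions are:

1. We show that the minimax root mean squared error is
$$\Psi_n(\varphi)=\omega_1\big(\varphi,n^{-1/2}\big)+\Omega_{2+4\beta}\big(\varphi,n^{-\beta/(2\beta+1)}\big),\tag{1}$$
where $\omega_1$ is the modulus of continuity, $\Omega_\gamma$ is a modulus of smoothness of order $\gamma$, and an affine part of $\varphi$ has been removed. This is exact up to logarithms for every continuous $\varphi$ when $\beta\ge1/4$. When $\beta<1/4$ it is exact up to $n^{o(1)}$ for every fixed $\varphi$ other than a polynomial, and we find the polynomial rates up to logarithms (Section 6).
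2. We construct an estimator that attains (1), in the same sense, without using the type, order or radius of the ball (Sections 4 and 5).
3. We show that for $J\le2$ it can be computed with $n(\log n)^{O(1)}$ operations after preprocessing $\varphi$ (Section 7).
4. We characterize the integrands that can be estimated at rate $n^{-1/2+o(1)}$, and find the exponents for $\int|p_1-p_2|^\alpha$ (Section 8).

Under product weights, none of these exponents depends on the dimension.

## 2 Problem setup and notation

Let $\mathcal X=\mathbb R^D/\mathbb Z^D$ and $\psi_z(x)=e^{2\pi i\langle z,x\rangle}$, and let $\tilde f(z)$, $z\in\mathbb Z^D$, be the Fourier coefficients of $f$. A *weight of index* $\beta>0$ is a function $w:[1,\infty)^D\to[1,\infty)$ that is nondecreasing in each argument and satisfies

$$w(2t)\le C\,w(t),\qquad \inf\{w(t):t_1\cdots t_D=N\}\asymp N^\beta\quad(N\ge1).$$

With $\bar z_i=\max(|z_i|,1)$, put $\|f\|_w^2=\sum_z w(\bar z)^2|\tilde f(z)|^2$. The main examples are:

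- the isotropic weight $(t_1^2+\dots+t_D^2)^{s'/2}$, with $\beta=s'/D$;
- the anisotropic weight $\sum_i t_i^{s_i}$, with $1/\beta=\sum_i1/s_i$;
- the product, or mixed, weight $\prod_i t_i^{s'}$, with $\beta=s'$.

The last is the weight written in [1], with $\bar z_i$ replacing $|z_i|$ so that frequencies on the coordinate hyperplanes are also constrained.

Fix $0<a<1<b$ and let $K=[a,b]^J$. Let $\mathcal P$ be the set of $J$-tuples $p=(p_1,\dots,p_J)$ of densities on $\mathcal X$ with values in $K$ and $\|p_k\|_w\le L$ for all $k$. We assume $L\ge L_0$, where $L_0$ depends only on $a,b,D,w$. This is used only in the lower bounds, where it lets the densities reach every part of $K$.

We observe independent $X_{ik}\sim p_k$ for $i\le n$ and $k\le J$. For a known continuous $\varphi:K\to\mathbb R$, the minimax risk is

$$R_n(\varphi)=\inf_{\hat F}\sup_{p\in\mathcal P}\Big(\mathbb E\big(\hat F-F_\varphi(p)\big)^2\Big)^{1/2},$$

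where randomized estimators are allowed.

Constants $c,C$ may depend on $a,b,D,J,w,L$. They do not depend on $n$, or on $\varphi$ unless $\varphi$ is declared fixed. We take $n$ larger than such a constant. The symbol $\Lambda$ stands for a factor $C(\log n)^C$, which may change from line to line. On $\mathbb R^J$, $|\cdot|$ is the maximum norm, and $\|\varphi\|=\max_K|\varphi|$.

### 2.1 Moduli of smoothness

Let $\Delta_v\varphi(u)=\varphi(u+v)-\varphi(u)$ and

$$\omega_d(\varphi,\delta)=\sup\{|\Delta_v^d\varphi(u)|:\ |v|\le\delta,\ u,\,u+dv\in K\}.$$

Set

$$\gamma=2+4\beta,\qquad m=\lfloor\gamma\rfloor+1,\qquad\tau_n=n^{-\beta/(2\beta+1)},$$

so that $\tau_n^\gamma=n^{-2\beta}$. The modulus of order $\gamma$ in (1) is

$$\Omega_\gamma(\varphi,\tau)=\sup_{\tau\le\delta\le1}(\tau/\delta)^\gamma\,\omega_m(\varphi,\delta).$$

Densities integrate to one, so adding an affine function to $\varphi$ changes $F_\varphi$ by a known constant. We therefore always normalize $\varphi$ to vanish at the corner $(a,\dots,a)$ of $K$ and at its $J$ neighboring corners. Subadditivity of $\omega_1$ then gives

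$$\omega_1(\varphi,\delta)\le(1+\delta\sqrt n)\,\omega_1(\varphi,n^{-1/2}),\qquad \|\varphi\|\le C\sqrt n\,\omega_1(\varphi,n^{-1/2}).\tag{2}$$

## 3 Related work

Table 1 lists the closest results that we know.

| Functional | Setting | References |
|---|---|---|
| Quadratic | Hölder balls, Sobolev balls, Fourier ellipsoids | [1–3] |
| Smooth $\varphi$ | Hölder balls | [4–7] |
| Smooth $\varphi$ | Sobolev-type ellipsoids, $\beta>1/4$ | [8] |
| $L^r$ norms | Gaussian white noise | [9, 10] |
| $L^r$ norms | Densities in Nikolskii balls | [11] |
| Entropy | Densities that may vanish, smoothness at most 2 | [12] |
| Every continuous $\varphi$ | Sobolev balls, densities bounded above and below | This paper |

*Table 1: Integral functionals whose minimax rates have been studied.*

For the functionals they treat, several of these papers identify the logarithmic factors exactly, which we do not. We know of no earlier explicit rate for an arbitrary continuous integrand over a smoothness class.

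There are three general theories of a related kind. Donoho and Liu [13] express the risk of a linear functional through a modulus of continuity. Polyanskiy and Wu [14] characterize the risk of separable functionals, in models with independent coordinates, by a convex program. Ibragimov, Nemirovski and Khasminskii [15] and Koltchinskii and Zhilova [16] study the worst case over classes of Fréchet-smooth functionals, and the threshold in our Corollary 9 has a counterpart there. Our lower bounds instead hold for each individual integrand.

Estimators that handle many functionals at once are known for discrete distributions [17, 18]. For smooth integrands on Hölder balls, Mukherjee, Tchetgen Tchetgen and Robins [19] choose the smoothing parameter from estimated quadratic functionals.

We borrow several techniques. Trigonometric approximation of the integrand and moment-matching priors go back to Lepski, Nemirovski and Spokoiny [9]. Such priors are developed for densities in [11, 12], and Zhou and Li [20] decompose a functional in frequency. Taylor expansions with independent unbiased factors appear in [21, 22], and the first-order correction is the usual one-step correction [7]. That one hyperbolic cross serves many smoothness classes is well known in approximation theory [23]. As in [1], we bound the variance by the Efron–Stein inequality. The main new steps are to give each frequency band of $\varphi$ its own amount of smoothing, and to prove that this choice is nearly optimal for each $\varphi$.

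## 4 Motivation and construction of the estimator

A series estimate of $p$ with $N$ frequencies has pointwise noise of order $\sqrt{N/n}$. If a function $g$ varies on scale $\delta$, the bias that this noise causes in $g(\hat p)$ can be removed as long as the noise is smaller than $\delta$. This suggests using about $n\delta^2$ frequencies for $g$, whatever the smoothness of $p$. A general $\varphi$ varies on all scales, so we first split it into bands.

**Lemma 1 (Bands).** *There are linear maps $\varphi\mapsto\varphi_j$, $j\ge0$, depending only on $K$, such that $\varphi_j$ is a real trigonometric polynomial on $\mathbb R^J$ of fixed period and degree $O(2^j)$, and for all multi-indices $\sigma$ and integers $d\ge1$,*

$$\|\partial^\sigma\varphi_j\|_\infty\le2^{j|\sigma|}\|\varphi_j\|_\infty,$$

$$\|\varphi_j\|_\infty+\Big\|\varphi-\sum_{i\le j}\varphi_i\Big\|\le C_d\big(\omega_d(\varphi,2^{-j})+2^{-jd}\|\varphi\|\big).\tag{3}$$

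*Here $|\sigma|$ is the order of $\sigma$.*

**Frequencies.** We order the frequencies by product weights. For an integer $t\ge0$, the step hyperbolic cross of level $t$ is $\{z:\sum_i\lceil\log_2\bar z_i\rceil\le t\}$. It has between $2^t$ and $C2^t(t+1)^{D-1}$ elements, and every $z$ outside it has $\prod_i\bar z_i>2^{t-D}$. For $N\ge3^D$, let $\Gamma_N$ be the largest such cross with at most $N$ elements, and put

$$\varepsilon_p(N)^2=\sum_{k\le J}\sum_{z\notin\Gamma_N}|\tilde p_k(z)|^2 .$$

For every weight of index $\beta$, it follows that

$$\varepsilon_p(N)\le C(\log 2N)^{\beta(D-1)}N^{-\beta}\qquad(p\in\mathcal P).\tag{4}$$

The kernel $\mathcal K=\sum_{z\in\Gamma_N}\psi_z$ is real and even, with $|\mathcal K|\le N$ and $\int\mathcal K^2\le N$. Convolution with $\mathcal K$ is an orthogonal projection in $L^2$.

**One band.** Let $r_n=\lceil\log n\rceil$. Take disjoint blocks $B_*,B_0,\dots,B_{r_n}\subset\{1,\dots,n\}$ of sizes $n_*=\lfloor n/2\rfloor$ and $n_l=\lfloor n/(4(l+1)^2)\rfloor$. Set

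$$N_j=\frac{n4^{-j}}{(\log n)^4},\qquad j_n=\max\{j:N_j\ge3^D\}.$$

Fix $j\le j_n$, and write $g=\varphi_j$, $A=\|g\|_\infty$, $\delta=2^{-j}$ and $N=N_j$. Each block $l\in\{*,0,\dots,r_n\}$ gives a series estimate $\hat p_l$ with coordinates

$$\hat p_{l,k}(x)=\frac1{n_l}\sum_{i\in B_l}\mathcal K(x-X_{ik}).$$

All of them have mean $q=\mathcal K*p$.

Fix a smooth, compactly supported $h:\mathbb R\to[-3,3]$ with $h(t)=t$ for $|t|\le2$, and apply it to vectors coordinatewise. For a smooth $f:\mathbb R^J\to\mathbb R$, define

$$H_f(u_0,\dots,u_{r_n})=\sum_{r=0}^{r_n}\frac1{r!}\nabla^rf(u_0)[v_1,\dots,v_r],\qquad v_l=\delta\,h\Big(\frac{u_l-u_0}\delta\Big).$$

Then $T_f(x)=H_f(\hat p_0(x),\dots,\hat p_{r_n}(x))$ is an almost unbiased estimate of $f(q(x))$. With independent uniform points $U_1,\dots,U_n\in\mathcal X$, we estimate $\int[g(q)+\nabla g(q)\cdot(p-q)]$ by

$$\hat G_j=\frac1n\sum_{i=1}^n\Big[T_g(U_i)-\sum_kT_{\partial_kg}(U_i)\,\hat p_{*,k}(U_i)\Big]+\frac1{n_*}\sum_{i\in B_*}\sum_kT_{\partial_kg}(X_{ik}).$$

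**The estimator** is the sum of the clipped band estimates,

$$\hat F_\varphi=\sum_{j=0}^{j_n}\max\big\{-\|\varphi_j\|_\infty,\ \min\{\hat G_j,\|\varphi_j\|_\infty\}\big\}.\tag{5}$$

It does not depend on $w$, $\beta$ or $L$. We write $\hat R_n(\varphi)$ for its largest root mean squared error over $\mathcal P$.

## 5 Finite sample bounds

The next two theorems hold for all densities bounded by $b$, with no smoothness assumption. They are proved, together with Lemma 1, in Appendix A. We keep the notation $g,A,\delta,N$ and write $\varepsilon=\varepsilon_p(N)$.

**Theorem 2 (Bias bound).**

$$\big|\mathbb E\hat G_j-F_g(p)\big|\le CA\Big(\frac{\varepsilon^2}{\delta^2}+\frac1n\Big).$$

**Theorem 3 (Variance bound).**

$$\operatorname{Var}\hat G_j\le\frac{CA^2}{n\delta^2}\Big(1+\frac{\varepsilon^2}{\delta^2}\Big).$$

Summing over the bands bounds the risk.

**Corollary 4 (Risk bound).** *For every continuous $\varphi$ and all densities with values in $K$, the root mean squared error of $\hat F_\varphi$ is at most*

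$$C\sum_{j\le j_n}\|\varphi_j\|_\infty\Big(\frac{2^j}{\sqrt n}+\min\{1,4^j\varepsilon_p(N_j)^2\}\Big)+\Big\|\varphi-\sum_{j\le j_n}\varphi_j\Big\|.\tag{6}$$

*Consequently,*

$$\hat R_n(\varphi)\le\Lambda\big(\Psi_n(\varphi)+\|\varphi\|n^{-2\beta}\big).\tag{7}$$

*Both bounds also hold when $a=0$.*

**Proof.** Since $|F_g(p)|\le A$, clipping does not increase the error of $\hat G_j$, and it leaves an error of at most $2A$. Use Theorems 2 and 3 if $\varepsilon\le\delta$, and the bound $2A$ otherwise. Minkowski's inequality gives (6).

There are $O(\log n)$ bands, and $2^{-j_n}\asymp(\log n)^2/\sqrt n$. By (2) and (3) with $d=1$, the terms $\|\varphi_j\|_\infty2^j/\sqrt n$ and the last term of (6) total at most $\Lambda\,\omega_1(\varphi,n^{-1/2})$. By (4), $4^j\varepsilon_p(N_j)^2\le\Lambda(2^j\tau_n)^\gamma$. Finally, (3) with $d=m$ gives

$$\|\varphi_j\|_\infty\min\{1,(2^j\tau_n)^\gamma\}\le C\big(\Omega_\gamma(\varphi,\tau_n)+\|\varphi\|\tau_n^\gamma\big),$$

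both when $2^{-j}\ge\tau_n$ and when $2^{-j}<\tau_n$. ∎

## 6 Minimax rates

The following converse is proved in Appendix B. For a cube $I\subseteq K$, let $E_r(\varphi,I)$ be the uniform distance on $I$ from $\varphi$ to the polynomials of total degree at most $r$.

**Theorem 5 (Lower bound).** *For every continuous $\varphi$,*

$$\omega_1(\varphi,n^{-1/2})\le CR_n(\varphi),\tag{8}$$

$$\Omega_\gamma(\varphi,\tau_n)\le C(\log n)^{2m}\big(R_n(\varphi)+\|\varphi\|n^{-2\beta}\big).\tag{9}$$

*If $\beta<1/4$, then for each integer $r\ge2$ there is a constant $c_r>0$ such that*

$$R_n(\varphi)\ge c_r\,E_{r-1}(\varphi,K)\,n^{-2\beta r/(4\beta+r-1)}.\tag{10}$$

Together with Corollary 4, this gives the main result.

**Theorem 6 (Minimax rate).** *Let $0<a<1<b$, let $w$ be a weight of index $\beta$, let $L\ge L_0$, and let $\varphi$ be continuous and normalized.*

*(a) If $\beta\ge1/4$, then, with $\Lambda$ independent of $\varphi$,*

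$$\Lambda^{-1}\Psi_n(\varphi)\le R_n(\varphi)\le\hat R_n(\varphi)\le\Lambda\Psi_n(\varphi).$$

*(b) If $\beta<1/4$ and $\varphi$ is fixed and is not a polynomial on $K$, the same holds with $n^{o(1)}$ in place of $\Lambda$.*

*(c) If $\beta<1/4$ and $\varphi$ is a fixed polynomial of degree $r\ge2$, then*

$$c\,n^{-2\beta r/(4\beta+r-1)}\le R_n(\varphi)\le\Lambda\,n^{-2\beta r/(4\beta+r-1)}.$$

**Proof.** For (a) and (b), it suffices to absorb the term $\|\varphi\|n^{-2\beta}$ in (7) and (9).

If $\beta\ge1/4$, this term is at most $C\omega_1(\varphi,n^{-1/2})$ by (2). By (8), that is at most $C\min\{\Psi_n,R_n\}$.

If $\varphi$ is not a polynomial, then $\omega_m(\varphi,1)>0$, and $\Psi_n\ge\omega_m(\varphi,1)n^{-2\beta}$. Also $E_{r-1}(\varphi,K)>0$ for every $r$. Taking $r$ arbitrarily large in (10) gives $R_n\ge n^{-2\beta-o(1)}$.

The lower bound in (c) is (10). The upper bound uses a different estimator, which depends on $\beta$, and is proved in Appendix C. ∎

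Up to logarithms, $\tau_n$ is the rate for estimating the density itself. An integrand with $\alpha$ derivatives improves this rate to $\tau_n^\alpha$, until either the parametric rate is reached or $\alpha=2+4\beta$. Beyond that order, only polynomials can have a better exponent.

## 7 Parameter selection and statistical/computational trade-off

**Statistical perspective.** Theorem 6 answers the closing question of [1] for the functionals $F_\varphi$, at the level of exponents. In cases (a) and (b), no estimate of smoothness is needed. Even exact knowledge of $w$ and $L$ improves on (5) by at most a factor $\Lambda$ or $n^{o(1)}$, respectively. The amount of smoothing in each band is determined by the integrand, and clipping limits the error in bands that the data cannot resolve. Knowledge of smoothness can gain a power of $n$ over (5) only for polynomial integrands with $\beta<1/4$. These include the $L^2$ quantities of [1].

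**Computational perspective.** In [1], running time is reduced by using fewer frequencies, at a cost in accuracy. For fixed $D$ and $J\le2$, our estimator needs no such compromise.

**Proposition 7 (Running time).** *Suppose the Fourier coefficients and sup norms of $\varphi_0,\dots,\varphi_{j_n}$ have been tabulated. Then $\hat F_\varphi$ can be computed to within $\|\varphi\|/n$ using $\Lambda\,(n+n^{J/2})$ arithmetic operations and evaluations of $h$ and of elementary functions.*

**Proof.** The nonequispaced fast Fourier transform [24] evaluates a trigonometric polynomial with a box of $M\le n^C$ frequencies at $O(n)$ points in $\Lambda(M+n)$ operations. Its error is at most $n^{-C'}$ times the $\ell^1$ norm of the input, for any fixed $C'$. The adjoint transform, which gives empirical Fourier coefficients, has the same cost.

Each $\Gamma_{N_j}$ is a union of at most $\Lambda$ boxes with at most $n$ frequencies each. So all the $\hat p_l$ can be evaluated at all the points $U_i$ and $X_{ik}$ in $\Lambda n$ operations.

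We also need the $O(r_n^J)$ derivatives of $\varphi_j$ of order at most $r_n+1$, at $O(n)$ points. Each has $O(n^{J/2})$ frequencies, so the same transform applies. Given these derivatives, $\nabla^rf(u_0)[v_1,\dots,v_r]$ is obtained by expanding a product of $r$ linear forms in $J$ variables, at cost $\Lambda$.

Scale so that $\|\varphi\|=1$, and multiply each derivative of order $r$ by $\delta^r$. The sizes and Lipschitz constants of all the maps involved are then at most a fixed power of $n$. Hence a fixed $C'$ gives the stated accuracy. ∎

By (2) and (8), the error $\|\varphi\|/n$ is negligible compared with $R_n(\varphi)$.

## 8 Connections to distance and divergence estimation

In this section $\varphi$ is fixed, and the assumptions of Section 2 remain in force.

**Corollary 8 (Distances).** *Let $\alpha>0$ be other than an even integer. Both the minimax risk for $\int|p_1-p_2|^\alpha$ and the risk of (5) are*

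$$n^{-\min\{1/2,\ \alpha\beta/(2\beta+1),\ 2\beta\}+o(1)}.$$

*The factor $n^{o(1)}$ is polylogarithmic if $\beta\ge1/4$ or $\alpha<2+4\beta$. The same holds for $a=0$, with $L$ sufficiently large.*

**Proof.** We have $c\delta\le\omega_1(\varphi,\delta)\le C\delta^{\min(\alpha,1)}$. If $\alpha<\gamma$, homogeneity gives $\omega_m(\varphi,\delta)\asymp\delta^\alpha$. Then $\Psi_n\asymp n^{-1/2}+\tau_n^\alpha$, which exceeds $n^{-2\beta}$ by a power of $n$, and (7)–(9) give the claim. If $\alpha\ge\gamma$, then $\omega_m(\varphi,\delta)\le C\delta^\gamma$ and $\Psi_n\asymp n^{-1/2}+n^{-2\beta}$, and Theorem 6 applies. For $a=0$, use (7) together with the lower bound for $a=1/2$. ∎

In particular, the total variation distance, and hence the Bayes error with equal class probabilities, has rate $\tau_n$ up to logarithms.

**Corollary 9 (Parametric rate).** *Let $\varphi$ be non-affine, and put $\alpha_*=1+1/(2\beta)$. Then $R_n(\varphi)\le n^{-1/2+o(1)}$ if and only if $\beta\ge1/4$ and $\omega_m(\varphi,\delta)=O(\delta^\alpha)$ for every $\alpha<\alpha_*$. If $\beta>1/4$ and $\omega_m(\varphi,\delta)=O(\delta^\alpha)$ for some $\alpha>\alpha_*$, then $\hat R_n(\varphi)\asymp R_n(\varphi)\asymp n^{-1/2}$.*

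**Proof.** Note that $\tau_n^{\alpha_*}=n^{-1/2}$, and that $\alpha_*\le\gamma<m$ when $\beta\ge1/4$. If $\omega_m(\varphi,\delta)=O(\delta^\alpha)$ with $1<\alpha\le m$, then (3), (4) and (6) give

$$\hat R_n(\varphi)\le Cn^{-1/2}+\Lambda\big(\tau_n^\alpha+n^{-2\beta}\big).$$

This proves both upper bounds. By (2) and (8), $R_n\ge cn^{-1/2}$.

Conversely, suppose $R_n\le n^{-1/2+o(1)}$. Inequality (10) with $r=2$ excludes $\beta<1/4$. Theorem 6(a) then gives $\omega_m(\varphi,\tau_n)\le\tau_n^{\alpha_*-o(1)}$. Since $\omega_m$ is monotone and $\tau_{n+1}/\tau_n\to1$, the condition on $\omega_m$ follows. ∎

The integrands of Shannon entropy and of the Kullback–Leibler, squared Hellinger and $\chi^2$ divergences are smooth on $K$. Under product weights of any order $s'>1/4$, the estimator (5) therefore estimates each of them at rate $n^{-1/2}$ and in near-linear time, in every fixed dimension.

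## 9 Conclusions and future work

For Sobolev densities bounded above and below, in a sufficiently large ball, we have determined the minimax risk of every continuous integral functional $F_\varphi$ up to subpolynomial factors. Apart from polynomials at low smoothness, two moduli of the integrand describe the risk, and one estimator nearly attains it without tuning.

We have not identified the logarithmic factors, or the factor $n^{o(1)}$ in Theorem 6(b). Our logarithmic factors are large, and we make no claim about performance at moderate sample sizes. When the densities may vanish, (7) remains valid, but we do not claim that it is sharp for integrands that are singular at zero. A formula for that case, and one for integrands involving derivatives of the density, are natural next steps.

## Appendix A: Proofs of the bias and variance bounds

**Proof of Lemma 1.** We use two classical facts.

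- There is one linear extension operator from $K$ to $\mathbb R^J$ that is bounded on $W^{d,\infty}$ for every $d\ge0$ [25, Chapter VI, Theorem 5].
- For $0<\delta\le1$, by [26],
$$\inf_f\big\{\|\varphi-f\|+\delta^d\|f\|_{W^{d,\infty}(K)}\big\}\le C_d\big(\omega_d(\varphi,\delta)+\delta^d\|\varphi\|\big).$$

Multiplying the extension by a fixed cutoff and periodizing gives a periodic extension $\mathcal E\varphi$ with the same bounds.

Let $\chi$ be smooth and even, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $S_j$ multiply $e^{i\langle\xi,u\rangle}$ by $\chi(2^{-j}\xi)$. Define $\varphi_0=S_0\mathcal E\varphi$ and $\varphi_j=(S_j-S_{j-1})\mathcal E\varphi$. The derivative bound is Bernstein's inequality for trigonometric polynomials.

The operator $S_j$ is convolution with a rescaled Schwartz function of integral one whose other moments vanish. Hence

$$\|f-S_jf\|_\infty\le C_d\min\{\|f\|_\infty,\ 2^{-jd}\|f\|_{W^{d,\infty}}\}.$$

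With the two facts above, this bounds $\|\mathcal E\varphi-S_j\mathcal E\varphi\|_\infty$ by the right side of (3). Since also $\|\varphi_0\|_\infty\le C\|\varphi\|$ and $\omega_d(\varphi,2\delta)\le2^d\omega_d(\varphi,\delta)$, (3) follows. ∎

Call $f$ *$A'$-regular* if $\|\partial^\sigma f\|_\infty\le A'\delta^{-|\sigma|}$ for all $\sigma$. Thus $g$ is $A$-regular and each $\partial_kg$ is $(A/\delta)$-regular.

For such $f$, the $r$th term of $H_f$ involves $u_l$ only when $r\ge l$. Its partial derivatives of order $d\le2$ are bounded by $A'\delta^{-d}(r+1)^2C^r/r!$. Summing over $r$ gives

$$|H_f|\le CA',\qquad|\partial_{u_{l,k}}^dH_f|\le C2^{-l}A'\delta^{-d}\quad(d=1,2).\tag{11}$$

The conditional mean of $\hat G_j$ given the blocks $B_0,\dots,B_{r_n}$ is

$$\Phi=\int\Big[T_g+\sum_k(p_k-q_k)\,T_{\partial_kg}\Big].\tag{12}$$

**Proof of Theorem 2.** Fix $x$. Each $\mathcal K(x-X_{ik})$ is bounded by $N$ and has variance at most $bN$. Since $n_l\ge cn/(\log n)^2$, Bernstein's inequality for sums gives

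$$\mathbb P\big(|\hat p_l(x)-q(x)|>\delta\big)\le2Je^{-cn_l\delta^2/N}\le2Je^{-c(\log n)^2}.\tag{13}$$

Condition on a value of $\hat p_0(x)$ within $\delta$ of $q(x)$. The vectors $v_1,\dots,v_{r_n}$ are then independent. Outside the event in (13), $v_l=\hat p_l(x)-\hat p_0(x)$, and on that event the two sides differ by at most $3\delta+2N$. As $N\le n$ and $\delta\ge n^{-1/2}$, the conditional mean of $v_l$ is within $\delta/n$ of $q(x)-\hat p_0(x)$.

Let $f$ be $A'$-regular. Consider its Taylor polynomial of degree $r_n$ at $\hat p_0(x)$, evaluated at $q(x)$. By multilinearity, the conditional mean of $T_f(x)$ differs from this value by at most

$$\frac{A'}n\sum_{r\ge1}\frac{r(2J)^r}{r!}\le\frac{CA'}n.$$

The Taylor remainder is at most $A'J^{r_n+1}/(r_n+1)!\le CA'/n$. By (11) and (13), the other values of $\hat p_0(x)$ contribute at most $CA'/n$. Therefore

$$|\mathbb ET_f(x)-f(q(x))|\le CA'/n .$$

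By (12), $\mathbb E\hat G_j$ is within $CA(1+\varepsilon/\delta)/n$ of $\int[g(q)+\nabla g(q)\cdot(p-q)]$. The second derivatives of $g$ are bounded by $A/\delta^2$ on all of $\mathbb R^J$. So this integral is within $CA\varepsilon^2/\delta^2$ of $F_g(p)$, even though $q$ may leave $K$. ∎

**Proof of Theorem 3.** We treat the three sources of randomness in turn.

*The uniform points.* Given all the data, (11) bounds the variance of $\hat G_j$ by $CA^2(1+\sum_k\|\hat p_{*,k}\|_2^2)/(n\delta^2)$. Moreover $\mathbb E\|\hat p_{*,k}\|_2^2\le b+N/n_*\le C$.

*The block $B_*$.* The mean of $\hat G_j$ given all the data is

$$\int T_g+\frac1{n_*}\sum_{i\in B_*}\sum_k\big(T_{\partial_kg}-\mathcal K*T_{\partial_kg}\big)(X_{ik}).$$

Given the other blocks, its variance is at most $(b/n_*)\sum_k\|T_{\partial_kg}\|_2^2\le CA^2/(n\delta^2)$.

*The other blocks.* The Efron–Stein inequality [27, Theorem 3.1] states that

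$$\operatorname{Var}\Phi\le\sum_{i,k}\mathbb E\big(\Phi-\Phi^{(ik)}\big)^2$$

whenever each $\Phi^{(ik)}$ does not depend on $X_{ik}$. For $i\in B_l$, obtain $\Phi^{(ik)}$ by deleting the summand $\mathcal K(x-X_{ik})/n_l$ from $\hat p_{l,k}$.

Let $s(x)=1+\sum_k|p_k(x)-q_k(x)|/\delta$. By (11), (12) and Taylor's theorem,

$$\big|\Phi-\Phi^{(ik)}\big|\le\frac{|(\mathcal K*f_{ik})(X_{ik})|}{n_l}+\frac{C2^{-l}A}{\delta^2n_l^2}\,(\mathcal K^2*s)(X_{ik}).$$

Here $f_{ik}(x)$ is the derivative of the integrand of (12) with respect to $\hat p_{l,k}(x)$, taken after the deletion. It is independent of $X_{ik}$, and $|f_{ik}|\le C2^{-l}As/\delta$.

We have $p_k\le b$, $\|\mathcal K*f_{ik}\|_2\le\|f_{ik}\|_2$ and $\|\mathcal K^2*s\|_2\le N\|s\|_2$. Since $N\le C\delta n_l$,

$$\mathbb E\big(\Phi-\Phi^{(ik)}\big)^2\le\frac{C4^{-l}A^2\|s\|_2^2}{\delta^2n_l^2}.$$

Sum over $i$ and $k$, using $\sum_l4^{-l}/n_l\le C/n$ and $\|s\|_2^2\le C(1+\varepsilon^2/\delta^2)$. The law of total variance completes the proof. ∎

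## Appendix B: Proof of the lower bound

Write $R_n=R_n(\varphi)$, $t=n^{-1/2}$ and $\mathbf 1=(1,\dots,1)$.

Fix $\zeta\in C_c^\infty((0,1)^D)$ with $0\le\zeta\le1$ and $\zeta=1$ on a cube of volume $3/4$, which we call its plateau. Let $\zeta_1,\zeta_2$ be copies of $\zeta$, of the same height, rescaled to disjoint cubes of side $\eta$ in $\{0<x_1<1/2\}$. Let $\zeta_0\ge0$ be smooth and supported in $\{1/2<x_1<1\}$, with integral one. For $y,y'\in K$, define

$$p^{y,y'}=\mathbf 1+(y-\mathbf 1)\zeta_1+(y'-\mathbf 1)\zeta_2-(y+y'-2\cdot\mathbf 1)\Big(\int\zeta_1\Big)\zeta_0 .$$

Each coordinate integrates to one. Choose $\eta$ so small that $p^{y,y'}-M\zeta_0$ takes values in $K$ whenever $|M|\le(b-a)\eta^D$. Since $w$ grows at most polynomially, the coordinates of these functions have bounded $w$-norm. We define $L_0$ to be this bound plus one.

### B.1 The modulus of continuity

Suppose $p,p'\in\mathcal P$ differ by at most $t$ everywhere. The Kullback–Leibler divergence between the laws of the data is then at most $J/a$. The two-point bound [28, Theorem 2.2] gives $|F_\varphi(p)-F_\varphi(p')|\le CR_n$.

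Apply this to $p^{y+v,y'}$ and $p^{y,y'+v}$, where $|v|\le t$ and all four points lie in $K$. Define

$$G(y)=(S\varphi)(y)=\int_{[0,1]^D}\varphi\big(\mathbf 1+(y-\mathbf 1)\zeta(x)\big)\,dx .$$

The two tuples agree outside the supports of $\zeta_1$ and $\zeta_2$, so

$$|\Delta_vG(y)-\Delta_vG(y')|\le CR_n.\tag{14}$$

Subtract a linear function from $G$ to obtain $G_0$ with $G_0(\mathbf 1+te_k)=G_0(\mathbf 1)$ for each coordinate vector $e_k$. Then $G_0$ also satisfies (14).

The function $f(s)=G_0(\mathbf 1+se_k)-G_0(\mathbf 1)$ on $[0,t]$ vanishes at both endpoints, and (14) bounds its second differences by $CR_n$. Take the second difference centered at a maximizer of $|f|$, with step equal to the distance to the nearer endpoint. This gives $2\max|f|\le\max|f|+CR_n$.

Using (14) again, every increment of $G_0$ of length at most $t$ in a coordinate direction is at most $CR_n$ in absolute value. Hence $\omega_1(G_0,t)\le CR_n$.

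The operator $S$ maps affine functions onto affine functions, so $G_0=S(\varphi-\lambda)$ for some affine $\lambda$. Separating the plateau from its complement gives

$$\omega_1(G_0,t)\ge\big(\tfrac34-\tfrac14\big)\,\omega_1(\varphi-\lambda,t).$$

Thus $\omega_1(\varphi-\lambda,t)\le CR_n$, and $\varphi-\lambda$ oscillates by at most $CR_n/t$ on $K$. Since $\varphi$ vanishes at $J+1$ affinely independent corners, the slope of $\lambda$ is at most $CR_n/t$. This proves (8).

### B.2 Local polynomial approximation

**Lemma 10.** *Let $C_0=2J/a$. There are constants $c_0\in(0,1/2)$ and $C$ with the following property. Let $I\subseteq K$ be an axis-parallel cube of side $\ell$, let $r\ge2$ be an integer, and suppose that $N$ and $\rho>0$ satisfy*

$$N\ge\max\{1,n\ell^2\},\qquad\rho\le c_0\min\{1,N^{-2\beta}\ell^{-2}\},\qquad\frac{N\rho^2}{r!}\Big(\frac{C_0n\ell^2}N\Big)^r\le c_0.\tag{15}$$

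*Then $\rho\,E_{r-1}(\varphi,I)\le CR_n$.*

**Proof.** Let $E=E_{r-1}(\varphi,I)$, which we may assume positive, and fix $u\in I$. By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_\pm$ on $I-u$ with equal moments of total degree at most $r-1$ and

$$\int\varphi(u+\theta)\,d(\nu_+-\nu_-)(\theta)=2E.$$

*The priors.* By the assumptions on $w$, there are positive integers $Z_1,\dots,Z_D$ with $N'=\prod_iZ_i\in[N,2^DN]$ and $w(Z)\le CN^\beta$. The tuple $p^{u,\mathbf 1}$ equals $u$ on the plateau of $\zeta_1$, which has volume $V=\frac34\eta^D$. Divide this plateau into $N'$ equal boxes $Q$, using $Z_i$ parts in direction $i$. Let $\zeta_Q$ be the copy of $\zeta$ on $Q$.

Draw $\theta_Q$ independently, equal to $0$ with probability $1-\rho$ and with law $\nu_\pm$ otherwise. Let $M=\sum_Q\theta_Q\int\zeta_Q$. Its mean $\bar M$ is the same for both signs. Put

$$p=p^{u,\mathbf 1}+\sum_Q\theta_Q\zeta_Q-M\zeta_0,\qquad\bar p=p^{u,\mathbf 1}+\sum_Q\theta_Q\zeta_Q-\bar M\zeta_0.$$

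Both take values in $K$, and $p$ is a tuple of densities. Also

$$\mathbb E|M-\bar M|^2\le C\rho\ell^2/N\le C\rho/n.\tag{16}$$

*Membership in $\mathcal P$.* Monotonicity and doubling give an integer $\kappa$ such that $w(\bar z)\le Cw(Z)\max_i\max(1,|z_i|/Z_i)^\kappa$. Let $f$ be a coordinate of $\sum_Q\theta_Q\zeta_Q$. By Parseval's identity and disjointness of the supports,

$$\|f\|_w^2\le CN^{2\beta}\Big(\|f\|_2^2+\sum_iZ_i^{-2\kappa}\|\partial_i^\kappa f\|_2^2\Big)\le\frac{CN^{2\beta}}{N'}\sum_Q|\theta_Q|^2 .$$

The right side has mean at most $Cc_0$. For small $c_0$, Markov's inequality shows that $p\in\mathcal P$ with probability at least $0.99$.

*Separation.* Let $\mu_\pm$ be the mean of $F_\varphi(\bar p)$ under each prior. For $s\in[0,1]$, subtracting the best polynomial approximation on $I$ shows that

$$\Big|\int\varphi(u+s\theta)\,d(\nu_+-\nu_-)(\theta)\Big|\le2E.$$

The integral equals $2E$ at $s=1$. Hence

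$$\mu_+-\mu_-\ge\rho V\big(\tfrac34-\tfrac14\big)2E=\rho VE.$$

By independence and (2), the variance of $F_\varphi(\bar p)$ is at most $\omega_1(\varphi,\ell)^2/N\le4\,\omega_1(\varphi,t)^2$. Moreover,

$$|F_\varphi(p)-F_\varphi(\bar p)|\le\big(1+C\sqrt n\,|M-\bar M|\big)\,\omega_1(\varphi,t).$$

By (8) and (16), it follows that $\mathbb E_\pm(F_\varphi(p)-\mu_\pm)^2\le CR_n^2$.

Suppose that $\rho E$ exceeds a sufficiently large constant times $R_n$. Compare a nearly minimax estimator with $(\mu_++\mu_-)/2$. By Chebyshev's inequality, this identifies the prior with each error probability at most $0.05$. We show that no such test exists.

*Indistinguishability.* Independent Poisson processes with intensities $2np_k$ each contain at least $n$ points with probability $1-o(1)$, so the test can be run on them. Since $p,\bar p\ge a$, replacing $p$ by $\bar p$ changes their law by at most $C\sqrt n\,|M-\bar M|$ in total variation. By (16), this has mean at most $0.01$ when $c_0$ is small. The two mixtures of Poisson processes with intensities $2n\bar p_k$ would therefore be at total variation distance at least $0.8$.

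These mixtures are products over the boxes $Q$, with a common factor outside the plateau. On one box, let $\mathcal L_\theta$ be the likelihood ratio of $\theta_Q=\theta$ to $\theta_Q=0$. Then

$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=e^{B(\theta,\theta')},\qquad B(\theta,\theta')=2n\|\zeta_Q\|_2^2\sum_k\frac{\theta_k\theta'_k}{u_k},$$

and $|B|\le C_0n\ell^2/N\le C_0$. Each mixture has density at least $1-\rho\ge1/2$ relative to the law with $\theta_Q=0$. So the $\chi^2$ divergence between the two mixtures on one box is at most

$$2\rho^2\iint e^{B}\,d(\nu_+-\nu_-)^{\otimes2}\le\frac{8e^{C_0}\rho^2}{r!}\Big(\frac{C_0n\ell^2}N\Big)^r,$$

because the powers of $B$ below $r$ integrate to zero. By (15), the $\chi^2$ divergence between the products is at most $e^{Cc_0}-1$. For small $c_0$ this is a contradiction. ∎

**Proof of (10).** Take $I=K$, $N=C_rn^{r/(4\beta+r-1)}$ and $\rho=c_0\min\{1,N^{-2\beta}(b-a)^{-2}\}$. Since $\beta<1/4$, the exponent of $n$ in $N$ exceeds one. The left side of the last condition in (15) is at most $n^rN^{1-4\beta-r}$ times a constant that depends on $r$ but not on $C_r$. So (15) holds when $C_r$ is large, and Lemma 10 gives (10). ∎

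### B.3 The modulus of smoothness

Take $r=\lceil\log n\rceil$. For a cube $I\subseteq K$ of side $\ell\ge\tau_n$, put

$$N=n\ell^2,\qquad\rho=c_0N^{-2\beta}\ell^{-2}=c_0(\tau_n/\ell)^\gamma.$$

Then (15) holds, because $nC_0^r/r!\to0$. Hence

$$E_{r-1}(\varphi,I)\le C(\ell/\tau_n)^\gamma R_n.\tag{17}$$

Now let $\tau_n\le\delta\le1$, $|v|\le\delta$ and $u,u+mv\in K$. Put $\ell_i=2^{-i}(b-a)$. Let $s$ be the largest index with $\ell_s\ge m\delta$, or $s=0$ if there is none. Choose nested cubes $K=I_0\supset\dots\supset I_s$ of sides $\ell_i$, all containing the segment from $u$ to $u+mv$.

Let $P_i$ be a best approximation to $\varphi$ on $I_i$ of degree at most $r-1$, with error $e_i$. Then $\|P_0\|\le2\|\varphi\|$, and $|P_i-P_{i-1}|\le2e_{i-1}$ on $I_i$. By A. A. Markov's inequality, each partial differentiation multiplies the sup norm of such a polynomial on $I_i$ by at most $2r^2/\ell_i$. Apply $\Delta_v^m$ to

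$$\varphi=(\varphi-P_s)+P_0+\sum_{i=1}^s(P_i-P_{i-1}).$$

This gives

$$|\Delta_v^m\varphi(u)|\le2^me_s+Cr^{2m}\Big(\delta^m\|\varphi\|+\sum_{i=1}^s(\delta/\ell_i)^me_{i-1}\Big).$$

Insert (17). Since $\ell_s<2m\delta$ and $m>\gamma$, the sum is dominated by a geometric series, and

$$\omega_m(\varphi,\delta)\le Cr^{2m}\big(\delta^m\|\varphi\|+(\delta/\tau_n)^\gamma R_n\big).$$

Multiplying by $(\tau_n/\delta)^\gamma$ and taking the supremum over $\delta$ proves (9). This completes the proof of Theorem 5. ∎

## Appendix C: Polynomial integrands at low smoothness

We prove the upper bound in Theorem 6(c). Let $N=n^{r/(4\beta+r-1)}$, which lies in $[n,n^2]$, and let $q=\mathcal K*p$. The cross $\Gamma_N$ is a disjoint union of at most $\Lambda$ dyadic blocks. The kernel of each block is a product of one-dimensional Dirichlet kernels or differences of two such kernels. Hence $\|\mathcal K\|_1\le\Lambda$ and $|q|\le\Lambda$.

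It suffices to treat a monomial $u_{k_1}\cdots u_{k_d}$ with $2\le d\le r$. Split the indices into $d$ blocks of size $\lfloor n/d\rfloor$. Let $\hat P_l$ be the empirical measure of the observations from $p_{k_l}$ in block $l$, and let $\hat q_l=\mathcal K*\hat P_l$. Use the estimator

$$\sum_{l=1}^d\int\prod_{l'\ne l}\hat q_{l'}\,d\hat P_l-(d-1)\int\prod_{l=1}^d\hat q_l .$$

Its mean is the integral of the first-order Taylor expansion of the monomial about $q$, evaluated at $p$. So its bias is at most $\Lambda\,\varepsilon_p(N)^2\le\Lambda N^{-2\beta}$.

Each of the $d+1$ terms is multilinear in independent empirical measures. By the Hoeffding decomposition and $p_k\le b$, its variance is at most

$$C\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}n^{-|S|}\|h_S\|_2^2,$$

where $h_S$ is its kernel averaged over the arguments outside $S$. For some $f$ with $|f|\le\Lambda$, the function $h_S(y)$ equals either

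$$\int f(x)\prod_{l\in S}\mathcal K(x-y_l)\,dx\qquad\text{or}\qquad f(y_l)\prod_{l'\in S\setminus\{l\}}\mathcal K(y_l-y_{l'})\quad\text{for some }l\in S.$$

In the second case, $\|h_S\|_2^2\le\Lambda N^{|S|-1}$ directly. In the first case,

$$\|h_S\|_2^2=\iint f(x)f(x')\,\mathcal K(x-x')^{|S|}\,dx\,dx',$$

and the same bound follows from $|\mathcal K|\le N$ and $\|\mathcal K\|_1\le\Lambda$. Since $N\ge n$, the variance is at most $\Lambda N^{r-1}/n^r=\Lambda N^{-4\beta}$. The root mean squared error is therefore at most $\Lambda N^{-2\beta}$, as claimed. ∎

## References

[1] S. Singh, S. S. Du and B. Póczos. Efficient nonparametric smoothness estimation. *NIPS*, 2016. arXiv:1605.05785.

[2] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.

[3] S. Singh, B. K. Sriperumbudur and B. Póczos. Minimax estimation of quadratic Fourier functionals. arXiv:1803.11451.

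[4] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[5] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.

[6] A. Krishnamurthy, K. Kandasamy, B. Póczos and L. Wasserman. Nonparametric estimation of Rényi divergence and friends. *ICML*, 2014.

[7] K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman and J. Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. *NIPS*, 2015.

[8] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 1996.

[9] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[10] Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*, 2020.

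[11] A. Goldenshluger and O. Lepski. Minimax estimation of norms of a probability density, I and II. arXiv:2008.10979 and arXiv:2008.10987.

[12] Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 2020.

[13] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[14] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv preprint, 2019.

[15] I. A. Ibragimov, A. S. Nemirovski and R. Z. Khasminskii. Some problems of nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, 1986.

[16] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

[17] Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

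[18] Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. *NeurIPS*, 2019.

[19] R. Mukherjee, E. Tchetgen Tchetgen and J. Robins. Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.

[20] F. Zhou and P. Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv preprint, 2019.

[21] A. Nemirovski. *Topics in Non-parametric Statistics*. Saint-Flour lectures, Springer, 2000.

[22] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

[23] D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[24] D. Potts, G. Steidl and M. Tasche. Fast Fourier transforms for nonequispaced data: a tutorial. In *Modern Sampling Theory*, Birkhäuser, 2001.

[25] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

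[26] H. Johnen and K. Scherer. On the equivalence of the K-functional and moduli of continuity and some applications. In *Constructive Theory of Functions of Several Variables*, Springer, 1977.

[27] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[28] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
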